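# Crowdsourced Clustering with a Crowd That Is Right on Average: A Sharp Threshold and the Cost of Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Vinayak and Hassibi recover $K$ clusters from repeated pairwise queries when the crowd beats random guessing on every pair. We study how far this assumption can be relaxed when only the *average* error between each item and each cluster is bounded, by some $\varepsilon\le 1/4$. Clustering from scratch is possible on all such instances if and only if $\varepsilon<(K-1)/K^2$. Above this threshold the clusters must be initialized with random members, or seeds, and the worst-case number of seeds is $\varepsilon K$ up to factors polylogarithmic in $K$. As $K\to\infty$, it is $\Theta_\alpha(K^{1-\alpha}\log K)$ for $\varepsilon=K^{-\alpha}$ with $0<\alpha<1$, and $\Theta(K\log K/\log(1/\varepsilon))$ for fixed $\varepsilon$. If an error-free expert answers pairwise queries instead, then for fixed $\varepsilon$ the number of expert answers required is $K^{2-o(1)}$. The lower bounds hold even when the confusion matrix is known. The upper bounds take $K$ and $\varepsilon$ as inputs and allow arbitrary cluster sizes.

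## 1. Introduction

In crowdsourced clustering, $n$ items are grouped by asking workers whether two items belong together. Chen et al. (2023) compare each new item with a representative of each existing cluster, repeating the query until a confidence interval excludes $1/2$. If every pair is answered correctly with probability at least $1/2+\Delta$, they recover all $K$ clusters, whatever their sizes, with $\tilde O(nK/\Delta^2)$ queries.

A single pair of look-alikes from different clusters violates this assumption. Chen et al. suggest a remedy for bad representatives, called *random repeat*, which draws a new representative for every repetition. Their experiments run it on clusters initialized with 50 random members each. Against a complete cluster, random repeat only needs the crowd to be right on average over that cluster. This raises two questions. Does their guarantee survive under the averaged assumption? If it does not, how much initialization restores it?

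**Our Contributions:** Let $\varepsilon\le1/4$ bound the average error between each item and each cluster.

- Without initialization, the tolerable errors are exactly those below $(K-1)/K^2$. No fixed accuracy short of 100% works for all $K$.
- Above the threshold, $\tilde\Theta(\varepsilon K)$ seeds are necessary and sufficient in the worst case, independently of $n$. When $\varepsilon$ is polynomially small in $K$, it suffices to initialize a vanishing fraction of the clusters.
- For large $K$ and $\varepsilon\ge C_0\log\log K/\log K$, the worst case requires $\Theta(\log K/\log(1/\varepsilon))$ seeds per cluster on average.
- For any fixed $\varepsilon>0$, an expert who only answers pairwise queries may have to answer $K^{2-o(1)}$ of them. This is nearly the cost of building all the seed sets without the crowd.

**Related Literature:** Gupta et al. (2024) and Teo et al. (2026) study the query complexity of clustering with repeated queries. Mazumdar & Saha (2017), Peng & Zhang (2021) and Del Pia et al. (2022) treat persistent random or semi-random errors. In all these models, every pair is answered correctly with probability above $1/2$. DePavia et al. (2023) allow a bounded total number of adversarial answers. Silwal et al. (2023) combine a weak and a strong oracle to approximate a correlation clustering objective.

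The closest assumptions come from the study of similarity graphs. Our clusters are weighted $(1-\varepsilon,\varepsilon)$-clusters in the sense of Mishra et al. (2007), and Lemma 6.1(ii) is an overlap bound of the kind they prove. Our condition implies the average attraction property of Balcan et al. (2008), who show that this property does not determine the clustering and output a list instead.

Recovering a cluster from the votes of a small sample appears in that paper and in Arora et al. (2012). We use the two successive votes of Balcan et al. (2013). These methods need a labelled or guessed sample for every cluster that is to be found. We know of no earlier sharp threshold, guarantee under partial initialization, or near-quadratic bound on expert queries in this setting. Removing one large cluster at a time is standard in the faulty-oracle literature.

Our hard instances combine a counting argument with two known structures. The first is the graph of Ruzsa & Szemerédi (1978), built from the sets of Behrend (1946), in its extension to longer progressions (see Alon, 2002). The second is the symmetric bilinear form of Blom (1984). The idea of using the distance of a code to keep outsiders away from a community is due to Rubinstein (2017).

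## 2. Problem Setup

A set $V$ of $n$ items is partitioned into clusters $C_1,\dots,C_K$, where $K\ge2$ and some clusters may be empty. The goal is to output this partition exactly. Logarithms are natural, and $c,C,C_0,K_0$ denote positive absolute constants.

**Model:** We use the general model of Chen et al. (2023, Section 4.1.1). The confusion matrix $P\in[0,1]^{V\times V}$ is symmetric, with $P_{ii}=1$. Each crowd query on $(i,j)$ independently returns 1 with probability $P_{ij}$. For a matrix $A$ and a nonempty set or tuple $S$, write $A(i,S)$ for the average of $A_{ij}$ over $j\in S$.

**Assumptions:** A partition is *$\varepsilon$-faithful* for $P$ if
$$\big|P(i,C_k)-\mathbf 1[i\in C_k]\big|\le\varepsilon\quad\text{for every item $i$ and every nonempty cluster $C_k$.}$$
The left side is the error probability of one random-repeat query. We assume that the true partition is $\varepsilon$-faithful, where $0<\varepsilon\le 1/4$. Put
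$$\theta_K=\frac{K-1}{K^2},\qquad \kappa=\Big\lceil\frac{\log K}{\log(1/\varepsilon)}\Big\rceil .$$

**Expert help:** We consider two kinds of help, both of which may be used adaptively.

- A *seed request* names an index $k$. It returns an independent uniform member of $C_k$, or reports that $C_k$ is empty.
- An *expert query* names two items. It returns, without error, whether they share a cluster.

Let $\mathrm{Seeds}(K,\varepsilon)$ be the least $s$ such that, for every $n$, some algorithm making at most $s$ seed requests succeeds with probability at least $2/3$ on every $\varepsilon$-faithful instance. The algorithm knows $K$ and $\varepsilon$ and may make any finite number of crowd queries. Define $\mathrm{Pairs}(K,\varepsilon)$ in the same way for expert queries.

## 3. Active Clustering Algorithm

The algorithm repeatedly finds the largest cohesive set in a sample of the remaining items. Below the threshold, that set is a true cluster of the sample. Above the threshold it may be an impostor. An impostor must cut through $\Omega(1/\varepsilon)$ true clusters, however, and it is exposed if any one of those has been initialized.

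The parameters depend on the side of the threshold.

- If $\varepsilon<\theta_K$, set $\beta=(\varepsilon+\theta_K)/2$ and $\delta=1/(20n)$.
- If $\varepsilon\ge\theta_K$, set $\beta=5\varepsilon/4$ and $\delta=1/20$.

In both cases $\varepsilon<\beta\le5/16$. Let $\omega=10^{-4}K^{-4}$, and let $t$ be the least integer with $(4\beta(1-\beta))^{t/2}\le\omega$. Then $t=O(\kappa)$. Below the threshold $t=O(1)$, because $\beta<\min\{1/4,1/K\}$. Set
$$\sigma=\frac{\beta-\varepsilon}{20K^2},\quad \rho=\Big\lceil \frac{C}{\sigma^2}\log\frac{nK}{\sigma\delta}\Big\rceil,\quad N=\Big\lceil2K^t\log\frac K\delta\Big\rceil,\quad \ell=\Big\lceil8\log\frac{nK}{\delta}\Big\rceil .$$
The number of clusters to initialize is $h=0$ below the threshold, and $h=\min\{K,\lceil3\varepsilon K\log(KN/\delta)\rceil\}$ otherwise.

**Algorithm 1.** Choose $h$ of the $K$ indices uniformly at random and request $t$ seeds for each. Set $U=V$. While $U\neq\emptyset$, perform the following round.

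1. **Sample.** Draw $u_1,\dots,u_\rho$ independently and uniformly from $U$. Query each pair of positions once to obtain a symmetric matrix $A\in\{0,1\}^{\rho\times\rho}$ with unit diagonal. Define $\mathrm{Vote}(T)=\{a\in[\rho]:A(a,T)>1/2\}$, with $\mathrm{Vote}(\emptyset)=\emptyset$.
2. **Propose.** Draw $N$ independent uniform tuples $T\in[\rho]^t$. Keep $S=\mathrm{Vote}(\mathrm{Vote}(T))$ as a candidate if it is nonempty and *cohesive*, meaning that $A(a,S)\ge1-\beta$ for all $a\in S$.
3. **Refute.** For each initialized cluster, query every $u_a$ once against each of its seeds. Let $W$ be the set of positions that receive a strict majority of 1s. If $|W|\ge\rho/(16K^2)$, discard every candidate that meets $\mathrm{Vote}(W)$ without being equal to it.
4. **Extend.** Take a largest remaining candidate, breaking ties by smallest first position. Query every $i\in U$ once against each of the items in its first $\ell$ positions. Output the items that receive a strict majority of 1s as a cluster, and remove them from $U$.

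The algorithm aborts if a step cannot be carried out, or if items remain after $K$ rounds.

## 4. Performance Guarantees and Their Limits

**Theorem 4.1 (Main Theorem).** *Let $K\ge2$ and $0<\varepsilon\le1/4$.*

*(a) If $\varepsilon<\theta_K$, then $\mathrm{Seeds}(K,\varepsilon)=\mathrm{Pairs}(K,\varepsilon)=0$. Otherwise both are positive.*

*(b) If $\varepsilon\ge\theta_K$, then $\mathrm{Pairs}(K,\varepsilon)\le C\kappa K^2$ and*
$$c\min\{K,\ \varepsilon K\log(2+\varepsilon K)\}\ \le\ \mathrm{Seeds}(K,\varepsilon)\ \le\ C\kappa\min\{K,\ \kappa\varepsilon K\log K\}.$$

*(c) If $K\ge K_0$ and $\varepsilon\ge C_0\log\log K/\log K$, then*
$$\mathrm{Seeds}(K,\varepsilon)\ge c\kappa K,\qquad \mathrm{Pairs}(K,\varepsilon)\ge K^2\exp\Big(-C\Big(\sqrt{\log K}+\frac1\varepsilon\Big)\log\frac1\varepsilon\Big).$$

*All the lower bounds hold even for algorithms that are given $P$.*

The two bounds on seeds in (b) always differ by a factor $O(\log^2K)$. In the following regimes the theorem is sharper.

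**Corollary 4.2.** *Let $K\to\infty$. For fixed $\alpha\in(0,1)$,*
$$\mathrm{Seeds}(K,K^{-\alpha})=\Theta_\alpha(K^{1-\alpha}\log K).$$
*For fixed $\varepsilon\in(0,1/4]$,*
$$\mathrm{Seeds}(K,\varepsilon)=\Theta\Big(\frac{K\log K}{\log(1/\varepsilon)}\Big),\qquad \mathrm{Pairs}(K,\varepsilon)=K^{2-o(1)}.$$

For large $n$, the upper bounds use the same order of crowd queries as the bound of Chen et al. at constant $\Delta$.

**Theorem 4.3.** *On every $\varepsilon$-faithful instance, Algorithm 1 has the following guarantees. Costs are stated for $n\ge K$.*

*(i) If $\gamma=\theta_K-\varepsilon>0$, it uses no seeds and fails with probability at most $1/(6n)$. It makes $O(nK\log n+K^9\gamma^{-4}\log^2(n/\gamma))$ crowd queries and runs in time $\mathrm{poly}(n,1/\gamma)$.*

*(ii) If $\varepsilon\ge\theta_K$, it uses $O(\kappa\min\{K,\kappa\varepsilon K\log K\})$ seeds and fails with probability at most $1/4$. It makes $O(nK\log n+K^{13}\log^2n)$ crowd queries and runs in time $K^{O(\kappa)}\mathrm{poly}(n)$.*

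### 4.1. Discussion

#### 4.1.1. From scratch vs. initialized

When the error is bounded on every pair, any bound below $1/2$ suffices. When only the averages are bounded, the limit is $1/4$ for two clusters, $2/9$ for three, and $4.75\%$ for twenty. Beyond that limit, no rule for choosing representatives and no amount of repetition can replace initialization in the worst case.

#### 4.1.2. Cluster sizes

The lower bounds do not depend on clusters being small. Replace each item by the same number of copies, with $P=1$ between copies of an item. This preserves faithfulness, and any algorithm for the enlarged instance can be simulated on the original one.

#### 4.1.3. Knowledge of parameters

Unlike the algorithm of Chen et al., Algorithm 1 needs the bounds $K$ and $\varepsilon$. Its additive query cost is large, and its running time is quasi-polynomial in $K$ when $\kappa$ grows. It serves to establish the limits above, and we make no claim about its practical performance.

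## 5. Lower Bounds: Three Hard Instances

Each construction gives one matrix $P$ with several faithful partitions, and we draw the truth at random among them. The crowd's answers are then independent of the truth. By averaging, we may fix these answers and the algorithm's coins, so that the algorithm is a deterministic function of the expert's replies.

### 5.1. Grids: the threshold and the lower bound in (b)

On the items $[r]^2$, let $P_{ij}=(r-1)/r$ for distinct items that share a row or a column. Let $P_{ij}=0$ for all other distinct items.

An item's error against its own row is $\frac{r-1}{r}\cdot\frac1r=\theta_r$. Its error against any other row is $\frac1r\cdot\frac{r-1}{r}=\theta_r$. The same holds for columns. With $r=K$ this gives two $\theta_K$-faithful partitions, so an algorithm without expert help succeeds with probability at most $1/2$ on one of them. This proves positivity in (a).

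Now let $\varepsilon\ge\theta_K$, and let $r\ge2$ be least with $\theta_r\le\varepsilon$. Then $r\le\min\{K,2/\varepsilon\}$. Take $b=\lfloor K/r\rfloor$ disjoint grids with $P=0$ between them. We have $br\ge K/2$ and $b\ge\varepsilon K/4$. If $b$ is below an absolute constant, the lower bound in (b) follows from positivity. So assume $b$ is large.

Split each grid into rows or into columns by an independent fair coin. Each grid has $r$ slots, one for each of its clusters. Assign the indices $1,\dots,br$ to the slots by a uniform bijection, and leave the other clusters empty.

Suppose that a seed request even reveals the whole cluster. Each new index in $[br]$ exposes a uniform unexposed slot. After padding, $s\le br$ requests therefore expose a uniform $s$-set of slots. If some grid is untouched, its coin is still fair, and the algorithm fails with probability at least $1/2$.

Put $p=\min\{1/2,(\log b)/(4r)\}$ and $s=\lfloor pbr/2\rfloor$. Consider a set that contains each slot independently with probability $p$. It misses a given grid with probability $(1-p)^r\ge e^{-2pr}\ge b^{-1/2}$, so it touches all grids with probability at most $e^{-\sqrt b}$. By Chebyshev's inequality, it has at least $s$ elements with probability at least $1/2$. By monotonicity, a uniform $s$-set touches all grids with probability at most $2e^{-\sqrt b}<1/3$.

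The success probability with $s$ requests is thus below $2/3$. Hence
$$\mathrm{Seeds}(K,\varepsilon)\ge pbr/2=\min\{br/4,\ (b\log b)/8\},$$
which gives the lower bound in (b). ∎

### 5.2. A packing lemma

Part (c) needs far more partitions than disjoint grids provide. We obtain them from a large family of faithful cliques, choosing the item set by the pigeonhole principle. A *transversal* of $[m]\times G$ is a set with exactly one point in each fibre $\{j\}\times G$.

**Lemma 5.1.** *Let $|G|=Q\ge2mK$, and let $\sim$ be a symmetric reflexive relation on $[m]\times G$. Let $\mathcal F$ be a family of $Z$ transversals such that:*

1. *every point lies in exactly $Z/Q$ members of $\mathcal F$;*
2. *every $F\in\mathcal F$ is a clique of $\sim$;*
3. *for every $F\in\mathcal F$, each point outside $F$ is related to at most $\varepsilon m$ points of $F$.*

*Then some set $V$ of $mK$ points has $L$ partitions into $K$ members of $\mathcal F$, where*
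$$L^{1/K}\ge\frac{Z}{2K\,(eQ/K)^m}.$$
*All these partitions are $\varepsilon$-faithful for $P_{xy}=\mathbf 1[x\sim y]$.*

*Proof.* Fewer than $K$ members cover fewer than $mK$ points, so they meet at most $mKZ/Q\le Z/2$ members. There are therefore at least $(Z/2)^K/K!\ge(Z/(2K))^K$ collections of $K$ disjoint members.

The union of such a collection has exactly $K$ points in each fibre. It can thus take at most $\binom QK^m\le(eQ/K)^{mK}$ values. Let $V$ be the most frequent value. Faithfulness follows from conditions 2 and 3. ∎

For the rest of this section, assume the hypotheses of (c), with $K_0$ and $C_0$ large. In particular, $\lceil1/\varepsilon\rceil\le\log K$.

### 5.3. Symmetric matrices: the seed bound in (c)

**Parameters.** Choose a prime $q$ with $(e/\varepsilon)^2\le q\le15/\varepsilon^2$. Let $d$ be the least positive integer with $q^d\ge2\lceil3d/\varepsilon\rceil K$. Put $m=\lceil3d/\varepsilon\rceil\le 4d/\varepsilon$, $G=\mathbb F_q^d$ and $Q=q^d$.

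For every integer $x\ge1$ we have $2\lceil 3x/\varepsilon\rceil\le xq\le2^{x-1}q$, so $q^x/(2\lceil3x/\varepsilon\rceil)\ge e^{x-1}$. Together with $q\le\varepsilon^{-4}$, this gives
$$\frac{\log K}{4\log(1/\varepsilon)}\le d\le\log K+2 .$$
In particular, $d\ge12$ for large $K$. Minimality of $d$ gives $Q\le2mqK$, and hence $eQ/K\le\log^5K$.

**A code.** Draw $a_1,\dots,a_m$ independently and uniformly from $G\setminus\{0\}$. A fixed $u\ne0$ is orthogonal to each $a_j$ with probability at most $1/q$. It is orthogonal to at least $g=\lceil\varepsilon m\rceil$ of them with probability at most
$$\binom mg q^{-g}\le\Big(\frac e{\varepsilon q}\Big)^g\le q^{-3d/2}.$$
By a union bound over $u$, we can fix the $a_j$ so that every $u\neq0$ is orthogonal to fewer than $\varepsilon m$ of them.

**The family.** Define $(i,u)\sim(j,v)$ if $\langle u,a_j\rangle=\langle v,a_i\rangle$. For each symmetric $d\times d$ matrix $B$ over $\mathbb F_q$, let
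$$F_B=\{(j,Ba_j):j\in[m]\}.$$
The $a_j$ span $G$, so these sets are distinct, and $Z=q^{d(d+1)/2}\ge K^{(d+1)/2}$.

The linear map $B\mapsto Ba_j$ is onto. Indeed, if $\langle z,a_j\rangle=1$, then the symmetric matrix $vz^\top+zv^\top-\langle v,a_j\rangle zz^\top$ sends $a_j$ to $v$. This gives condition 1.

Since $B$ is symmetric,
$$(i,u)\sim(j,Ba_j)\iff\langle u-Ba_i,\ a_j\rangle=0 .$$
This holds for all $j$ if $u=Ba_i$, and for fewer than $\varepsilon m$ values of $j$ otherwise. Conditions 2 and 3 follow.

**Counting.** With $C_0\ge160$, Lemma 5.1 yields
$$\frac{\log L}{K}\ \ge\ \frac{d+1}2\log K-\log(2K)-\frac{20d}{\varepsilon}\log\log K\ \ge\ \frac d4\log K .$$

Fix an indexing of the clusters of each of these $L$ partitions, and draw the truth uniformly among them. All clusters have size $n/K$. Thus each of the $n^s$ possible sequences of $s$ seeds has probability at most $(K/n)^s$ under any truth. Each sequence leads to a single output, so the success probability is at most $K^s/L$. Success with probability $2/3$ requires $s\ge dK/4-1\ge c\kappa K$. ∎

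### 5.4. Progressions: the expert-query bound in (c)

Counting one bit per expert answer would give only a nearly linear bound. The next construction forces almost all useful answers to be "no".

**Parameters.** Now let
$$m=\lceil1/\varepsilon\rceil,\quad d=\lceil\sqrt{\log K}\rceil,\quad w=\lceil(2mK)^{1/d}\rceil,\quad y=\lfloor w/m\rfloor,\quad G=\mathbb Z_w^d .$$
For large $K$ we have $(2mK)^{1/d}\ge\max\{d,2m\}$. Therefore $2mK\le Q\le2emK$ and $y\ge w/(2m)$. Also $\log w=O(\sqrt{\log K})$.

The squared Euclidean norm takes at most $dy^2$ values on $\{0,\dots,y-1\}^d$. Some subset $D$ of this cube therefore lies on one sphere and satisfies
$$|D|\ge\frac{y^d}{dy^2}\ge\frac{Q}{(2m)^d\,d\,w^2}\ge K\exp\big(-O(\sqrt{\log K}\,\log m)\big).$$

**The family.** Let $\mathcal F$ consist of the progressions $\{(j,z+js):j\in[m]\}$ with $z\in G$ and $s\in D$. Relate two points if some progression contains both.

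Two distinct points lie in at most one progression. To see this, note that every coordinate of $(j-i)(s-s')$ has absolute value less than $w$, so for $i\ne j$ this vector vanishes in $G$ only if $s=s'$. Hence $Z=Q|D|$, and conditions 1 and 2 hold.

For condition 3, take three pairwise related points in fibres $i<j<l$. Let $s,s',s''$ be the directions of the pairs $(i,j)$, $(j,l)$ and $(i,l)$. Then
$$(j-i)s+(l-j)s'=(l-i)s''\quad\text{in }G.$$
The coordinates on both sides lie in $[0,w)$, so the identity holds over the integers. Strict convexity of the Euclidean ball forces $s=s'=s''$. Consequently, a point related to two points of a progression belongs to it. An outside point is related to at most $1\le\varepsilon m$ of its points.

Lemma 5.1 now gives
$$L^{1/K}\ge\frac{|D|}{(2e^2m)^m}\ge K\exp\Big(-O\Big(\Big(\sqrt{\log K}+\frac1\varepsilon\Big)\log\frac1\varepsilon\Big)\Big).$$
For large $C_0$ and $K_0$, the right side is at least $\sqrt K$.

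**Counting.** Draw the truth uniformly from these $L$ partitions, and allow $T$ expert queries. A "yes" on two distinct items identifies their whole cluster. Later queries that touch this cluster have known answers and can be skipped. We may therefore assume that every transcript contains at most $K$ answers "yes".

The number of transcripts is then at most
$$\sum_{j\le K}\binom Tj\le\binom{T+K}K\le\Big(\frac{e(T+K)}K\Big)^K .$$
Success with probability $2/3$ requires at least $2L/3$ transcripts. Thus $T+K\ge KL^{1/K}/5$, and so $T\ge KL^{1/K}/10$. This completes the proof of (c). ∎

## 6. Upper Bounds: Analysis of the Algorithm

### 6.1. Large cohesive sets

**Lemma 6.1.** *Let $R$ be partitioned into at most $K$ parts $R_k$, the largest of size $M$. Suppose $A\in[0,1]^{R\times R}$ satisfies*
$$\sum_{b\in R_k}\big|A_{ab}-\mathbf 1[a\in R_k]\big|\le\beta M\quad\text{for all }a,k.$$
*Then every largest part is cohesive. If $S$ is cohesive, $|S|\ge M$, and $S$ is not a part, then*

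*(i) $\beta\ge\theta_K$;*

*(ii) $|S\cap R_k|\le2\beta|S|$ for every $k$.*

*Proof.* The first assertion is immediate. Since $|S|\ge M$ and $S$ is not a part, $S$ meets $r$ parts for some $2\le r\le K$. Take $a$ in the smallest of these intersections. Then
$$(1-\beta)|S|\le\sum_{b\in S}A_{ab}\le\frac{|S|}r+(r-1)\beta M\le\Big(\frac1r+(r-1)\beta\Big)|S|.$$
Hence $\beta\ge\theta_r\ge\theta_K$, which proves (i).

For (ii), take $a\in S\setminus R_k$. Then
$$|S\cap R_k|\le\sum_{b\in R_k}A_{ab}+\sum_{b\in S}(1-A_{ab})\le\beta M+\beta|S|\le 2\beta|S|.\qquad∎$$

We also use two standard facts.

**(F1)** Suppose $x$ independent votes are each wrong with probability at most $\mu\le1/2$. Then at least half are wrong with probability at most $(4\mu(1-\mu))^{x/2}$. This is the Chernoff bound.

**(F2)** The averages of a $[0,1]$-valued function over nonempty sets $W$ and $W'$ differ by at most $|W\triangle W'|/\max\{|W|,|W'|\}$. This quantity bounds the total variation distance between the two uniform distributions.

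### 6.2. Proof of Theorem 4.3

In a given round, let $R_k=\{a:u_a\in C_k\}$. Let $R_*$ be the largest of these parts, with ties broken as in Step 4, and let $C_*$ be its cluster. Put $M=|R_*|\ge\rho/K$.

Consider an *ideal run*, which always uses $R_*$ in Step 4 and removes exactly $C_*$. It has at most $K$ rounds. Its samples, its matrices $A$ and its Step 2 candidates are independent of the initialized indices and of the seeds. We define five events for each round of the ideal run, and then show that the real run agrees with it as long as they hold.

**E1: for all $a$ and $k$, at most $\varepsilon|R_k|+\sigma\rho$ of the entries $A_{ab}$ with $b\in R_k$ are wrong.**

Condition on $u_a$ and on the clusters of all positions. The entries with $b\in R_k\setminus\{a\}$ are then independent, and each is wrong with probability at most $\varepsilon$. By Hoeffding's inequality, E1 fails with probability at most $\rho Ke^{-2\sigma^2\rho}\le\delta/K$.

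Under E1, Lemma 6.1 applies, because $\sigma\rho\le(\beta-\varepsilon)M$. Moreover, the average error against any part of size at least $\rho/(20K^2)$ is at most $\beta$. Since $\beta+1/8<1/2$, fact (F2) gives
$$|R_k|\ge\frac{\rho}{20K^2}\ \text{ and }\ |W\triangle R_k|\le\frac{\max\{|W|,|R_k|\}}8\ \Longrightarrow\ \mathrm{Vote}(W)=R_k.\tag{1}$$

**E2: $R_*$ is a candidate.**

Fix a sample and a matrix satisfying E1. A tuple $T$ lies inside $R_*$ with probability at least $K^{-t}$. Given this, (F1) yields
$$\mathbb E\,|\mathrm{Vote}(T)\triangle R_*|\le\omega\rho\le M/16 .$$
By Markov's inequality and (1), such a tuple produces $R_*$ with probability at least $1/2$. Since $R_*$ is cohesive, E2 fails with probability at most $(1-K^{-t}/2)^N\le\delta/K$.

**E3: for every initialized cluster $C_k$, the set $W$ in Step 3 satisfies $|W\triangle R_k|\le\rho/(128K^2)$.**

The seeds are independent of the sample, so by (F1) each position is misclassified with probability at most $\omega$. Apply Markov's inequality and sum over all clusters and all rounds. The total failure probability is at most $128K^4\omega<1/20$.

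Suppose E1 and E3 hold. If $W$ passes the size test in Step 3, then $|R_k|\ge7\rho/(128K^2)$ and $|W\triangle R_k|\le|W|/8$. By (1), $\mathrm{Vote}(W)=R_k$. Thus Step 3 never discards a part.

Call a part *large* if it has at least $\rho/(8K^2)$ positions. For a large initialized part, $W$ does pass the size test. Every other candidate that meets this part is then discarded.

**E4: every candidate of size at least $M$ that is not a part meets a large initialized part.**

Assume E1. Below the threshold we have $\beta<\theta_K$, so Lemma 6.1(i) shows that there is no such candidate.

Above the threshold, let $S$ be such a candidate. The parts that are not large contain at most $\rho/(8K)\le|S|/8$ positions in total. By Lemma 6.1(ii), $S$ therefore meets at least $7/(16\beta)\ge1/(3\varepsilon)$ large parts.

The initialized indices are independent of $S$, so they miss all these parts with probability at most $(1-h/K)^{1/(3\varepsilon)}$. This is zero if $h=K$, and at most $\delta/(KN)$ otherwise. There are at most $N$ candidates, so E4 fails with probability at most $\delta/K$.

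**E5: the vote in Step 4, run with $R_*$, returns $C_*$.**

Note that $\ell\le\rho/K\le M$. Condition only on the clusters of the positions. The first $\ell$ items of $R_*$ are then independent and uniform in $C_*$. By (F1), E5 fails with probability at most $n(3/4)^{\ell/2}\le\delta/K$.

**Combining the events.** When E1–E4 hold, $R_*$ survives Step 3, and every survivor of size at least $M$ is a part. Step 4 therefore selects $R_*$, and under E5 it outputs $C_*$. By induction, the real run equals the ideal run if these events hold in every round.

Below the threshold, E3 is vacuous and E4 follows from E1, so the failure probability is at most $3\delta\le1/(6n)$. Above the threshold, it is at most $4\delta+1/20=1/4$.

**Costs.** The algorithm requests $ht$ seeds. Above the threshold $\log(KN/\delta)=O(\kappa\log K)$ and $\varepsilon K\ge1/2$, which gives the stated number.

It makes $O(K(\rho^2+Kt\rho+n\ell))$ crowd queries. The stated bounds follow because $\beta-\varepsilon=\gamma/2$ in case (i), and $\beta-\varepsilon\ge1/(8K)$ in case (ii). The running time is $N\cdot\mathrm{poly}(n,\rho)$. ∎

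This also proves the first half of Theorem 4.1(a) and the upper bound on seeds in (b).

### 6.3. Expert queries

It remains to prove $\mathrm{Pairs}(K,\varepsilon)\le C\kappa K^2$. Start with $U=V$ and repeat the following round, at most $K$ times.

1. Pick a uniform $i\in U$. Ask the expert to compare $i$ with independent uniform items of $U$ until $t$ members of its cluster $C_k$ have been drawn.
2. Let these $t$ members vote on every item of $U$ through crowd queries. Call the accepted set $W$.
3. Query every item of $U$ against $O(\log(nK))$ independent uniform members of $W$. Output and remove the items accepted by a majority.

Again, analyze the run that removes the correct cluster in each round. The expected number of expert queries in a round is
$$\sum_{k:\ \emptyset\ne C_k\subseteq U}\frac{|C_k|}{|U|}\cdot\frac{t|U|}{|C_k|}\le Kt .$$
A cap of $20K^2t$ on the total is therefore exceeded with probability at most $1/20$.

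In each round, $|C_k|\ge|U|/(20K^2)$ except with probability $1/(20K)$. In that case (F1) and Markov's inequality give $|W\triangle C_k|\le|C_k|/8$, except with probability $160K^2\omega\le 1/(20K)$. By (F2), each vote in the last step is then wrong with probability at most $3/8$. By (F1), that step returns $C_k$ except with probability $1/(20K)$.

The total failure probability is at most $1/5$. Since $t=O(\kappa)$, this completes the proof of Theorem 4.1. ∎

## 7. Conclusion

Active clustering extends from a crowd that is right on every pair to one that is right on average exactly when the average error is below $(K-1)/K^2$. From there up to error $1/4$, the worst case requires $\tilde\Theta(\varepsilon K)$ seeds. At any fixed error in $(0,1/4]$, it requires $K^{2-o(1)}$ expert comparisons if those are the only help available.

Three questions remain open:

- Outside the regimes where our seed bounds match, they leave a gap of up to $O(\log^2K)$.
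- We have not determined the order of $\mathrm{Pairs}(K,K^{-\alpha})$ for $0<\alpha<1$.
- We do not know whether the same seed counts can be reached without knowing $K$ and $\varepsilon$.
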